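\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\dom}{\operatorname{dom}}

\title{A Short Convergence Proof for Stochastic Composition Optimization with Nonsmooth Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The method VRSC-PG of Huo, Gu, Liu and Huang minimizes a composition of two finite sums plus a nonsmooth convex penalty. Its two guarantees, a linear rate for strongly convex problems and an $O(1/T)$ rate for general problems, were obtained by separate and lengthy arguments. We derive both from one inequality for an inexact proximal step and one bound on the gradient error. The general theorem then needs only the Cauchy--Schwarz inequality, and holds under a weaker condition and with a smaller constant. Linear convergence of the last iterate reduces to a scalar recursion. The original proof of the linear rate uses two unstated hypotheses, and we show by example that some addition is necessary. We obtain the original contraction factor under those hypotheses for every batch size. We also obtain it without them, for a batch size that preserves the original query complexity.
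\end{abstract}

\section{Introduction}
Objectives in which one average sits inside another arise in policy evaluation and in risk-averse learning \cite{wfl,wlf}. Their finite-sum form is
\begin{equation}\label{problem}
\min_{x\in\R^N} H(x)=\underbrace{\frac1{n_1}\sum_{i=1}^{n_1}F_i(G(x))}_{f(x)}+h(x),
\qquad G(x)=\frac1{n_2}\sum_{j=1}^{n_2}G_j(x).
\end{equation}
Here $G_j:\R^N\to\R^M$ and $F_i:\R^M\to\R$ are smooth and possibly nonconvex, and $h$ is proper, closed and convex. An exact value of $G$ costs $n_2$ queries, while a sampled value makes the gradient estimate biased.

Wang, Fang and Liu \cite{wfl} tracked $G$ by a running average, and Wang, Liu and Fang \cite{wlf} allowed a nonsmooth penalty. Both methods converge sublinearly. Lian, Wang and Liu \cite{lian} used variance reduction \cite{jz} to reach a linear rate when $h=0$. Huo, Gu, Liu and Huang \cite{huo} then introduced VRSC-PG for general $h$. Their two main theorems give the query complexities $O((n_1+n_2+\kappa^3)\log(1/\varepsilon))$ for strongly convex problems with condition number $\kappa$, and $O(n_1+n_2+(n_1+n_2)^{2/3}/\varepsilon)$ in general. Other algorithms have since improved these bounds \cite{zx1,zx2}. Our subject is the proof of the two theorems.

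\begin{table}[t]
\centering\small
\caption{Devices used in the closest analyses. Part (b) of our Theorem \ref{thm:sc}, on averaged snapshots, retains the telescoping of the second row.}
\label{tab}
\begin{tabular}{p{2.9cm}|c|p{4.9cm}|p{4.4cm}}
\hline
\textbf{Analysis}&\textbf{Composition}&\textbf{Linear rate}&\textbf{General problem}\\ \hline
Huo et al.\ \cite{huo}&yes&unbiased surrogate, virtual step, telescoped distances, averaging&Lyapunov function with recursive weights\\
Prox-SVRG \cite{ay,fl}&no&telescoped distances, averaging&--\\
ProxSVRG+ \cite{ll18}&no&weighted telescoping&iteration-dependent Young inequalities\\ \hline
This paper&yes&one scalar recursion&Cauchy--Schwarz\\ \hline
\end{tabular}
\end{table}

The arguments in \cite{huo} adapt those of Xiao and Zhang \cite{xz} and Reddi et al.\ \cite{reddi}. Shorter ones are known for ordinary finite sums (Table \ref{tab}). In the strongly convex case, see Allen-Zhu and Yuan \cite{ay} and the recent exposition \cite{fl}; both use an unbiased estimator and an averaged snapshot. In the nonconvex case, Li and Li \cite{ll18} removed the Lyapunov function. Their further simplification \cite{ll22}, based on a three-point inequality, is the closest predecessor of our proof of the general theorem.

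We start from the following observation: an error $e$ in the gradient costs a proximal step at most $\frac\eta2\|e\|^2$, measured against the exact quadratic model at \emph{any} test point. It does not matter whether $e$ is biased. One test point gives the general theorem, and another gives linear convergence of the last iterate. Neither argument needs a Lyapunov function, a sequence of weights, or a recursion for the distance to the optimum. The individual tools are classical and are credited where they appear. Our contribution is this reduction, together with the corrections in Section \ref{sec:sc}.

Theorem \ref{thm:gen} below strengthens \cite[Theorem 2]{huo}. The statement of \cite[Theorem 1]{huo} needs repair. Read literally, its assumptions are contradictory, and with strong convexity required only on $\dom h$ it is false. Theorem \ref{thm:sc}(b) contains the statement that its proof supports, with the same constants. Theorem \ref{thm:sc}(a) gives the same contraction factor and query complexity for the algorithm as printed.

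\section{Preliminary}
This section lists the standard facts we use and states the one-step inequality.

\subsection{Notation and Standard Facts}
Vectors carry the Euclidean norm and matrices the operator norm, so assumptions made in the Frobenius norm are also covered. Put $f_i=F_i\circ G$ and
\[
\Prox_{\eta h}(x)=\arg\min_y\Big\{h(y)+\frac{\|y-x\|^2}{2\eta}\Big\},\qquad
\mathcal G_\eta(x)=\frac{x-\Prox_{\eta h}(x-\eta\nabla f(x))}{\eta}.
\]
These are the normalizations used in the proofs of \cite{huo}. Besides Young's inequality and the quadratic upper bound for a smooth function, we need three facts.
\begin{itemize}
\item[(F1)] If $y$ minimizes a $c$-strongly convex function $\phi$, then $\phi(y)+\frac c2\|z-y\|^2\le\phi(z)$ for all $z$.
\item[(F2)] The mean $\bar X$ of $k$ independent copies of a random vector $X$ satisfies $\E\|\bar X-\E X\|^2\le\E\|X\|^2/k$.
\item[(F3)] If $g$ is convex on $\R^N$ and $\nabla g$ is $L$-Lipschitz, then \cite[Theorem 2.1.5]{nes04}
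\[
\|\nabla g(x)-\nabla g(y)\|^2\le2L\big(g(x)-g(y)-\langle\nabla g(y),x-y\rangle\big).
\]
\end{itemize}
Fact (F3) serves only to allow smaller batches when the $f_i$ are convex.

\subsection{Proximal Step with an Inexact Gradient}
Define the linear and quadratic models of $H$ at $x$ by
\[
\ell_x(z)=f(x)+\langle\nabla f(x),z-x\rangle+h(z),\qquad Q_x(z)=\ell_x(z)+\frac1{2\eta}\|z-x\|^2 .
\]
Both use the exact gradient, and both equal $H(x)$ at $z=x$.

\begin{lemma}\label{lem:step}
Let $\nabla f$ be $L$-Lipschitz, let $\eta>0$ and $e\in\R^N$, and put $x^+=\Prox_{\eta h}(x-\eta(\nabla f(x)+e))$. For every test point $z$,
\begin{align}
H(x^+)+\frac{1-\eta L}{2\eta}\|x^+-x\|^2
&\le Q_x(z)+\langle e,z-x^+\rangle-\frac1{2\eta}\|z-x^+\|^2\label{step1}\\
&\le Q_x(z)+\frac\eta2\|e\|^2.\label{step2}
\end{align}
\end{lemma}

Inequality \eqref{step1} is the usual three-point inequality, written so that $Q_x$ stays intact. For $h=0$ and the minimizing $z$, inequality \eqref{step2} is the descent lemma of \cite[Lemma 2]{page}. The value $\min_zQ_x(z)$ is known as the forward--backward envelope \cite{pb}.

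\section{Variance Reduced Stochastic Compositional Proximal Gradient}
We recall the method of \cite{huo}, omitting the epoch index on inner iterates. An epoch starts at the snapshot $x_0=\tilde x^s$. Step $t$ draws lists $A_t,B_t$ of sizes $A,B$ from $\{1,\dots,n_2\}$, and a list $I_t$ of size $b_1$ from $\{1,\dots,n_1\}$. All draws are uniform and independent. With $F_I=\frac1{b_1}\sum_{i\in I_t}F_i$ and $f_I=F_I\circ G$, the estimates of $G(x_t)$, $\nabla G(x_t)$ and $\nabla f(x_t)$ are
\begin{align}
\widehat G_t&=G(x_0)+\frac1A\sum_{j\in A_t}\big(G_j(x_t)-G_j(x_0)\big),\label{est1}\\
\widehat J_t&=\nabla G(x_0)+\frac1B\sum_{j\in B_t}\big(\nabla G_j(x_t)-\nabla G_j(x_0)\big),\\
v_t&=\widehat J_t^{\,\top}\nabla F_I(\widehat G_t)-\nabla f_I(x_0)+\nabla f(x_0).\label{est3}
\end{align}

\begin{algorithm}[h]
\caption{VRSC-PG}
\begin{algorithmic}[1]
\For{$s=0,\dots,S-1$}
\State Set $x_0=\tilde x^s$ and compute $G(x_0)$, $\nabla G(x_0)$, $\nabla f(x_0)$. \Comment{$n_1+2n_2$ queries}
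\For{$t=0,\dots,m-1$}
\State Form $v_t$ by \eqref{est1}--\eqref{est3}. \Comment{$2(A+B+b_1)$ queries}
\State Set $x_{t+1}=\Prox_{\eta h}(x_t-\eta v_t)$.
\EndFor
\State Set $\tilde x^{s+1}=x_m$.
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{averaged variant} sets $\tilde x^{s+1}=\frac1m\sum_{t=1}^mx_t$ instead.

\section{Convergence Analysis}
Let $x^*$ be a minimizer of $H$. We take $\tilde x^0\in\dom h$, since otherwise the bounds below are infinite. All iterates then lie in $\dom h$. The assumptions are those of \cite{huo}, with the first one weakened and with $L$ written for their $L_f$.

\begin{assumption}[Strong convexity]\label{as:sc}
For some $\mu>0$ and all $x,y\in\dom h$,
\[
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|^2 .
\]
\end{assumption}

\begin{assumption}[Lipschitz gradients]\label{as:lip}
For all $i,j$, the maps $\nabla F_i$, $\nabla G_j$ and $x\mapsto\nabla G_j(x)^\top\nabla F_i(G(x))$ are Lipschitz with constants $L_F$, $L_G$ and $L$, respectively.
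\end{assumption}

\begin{assumption}[Bounded gradients]\label{as:bd}
For all $i,j$, we have $\|\nabla F_i\|\le B_F$ and $\|\nabla G_j\|\le B_G$ everywhere.
\end{assumption}

By averaging, each $\nabla f_i$ is $L$-Lipschitz, and so is $\nabla f$. Write $e_t=v_t-\nabla f(x_t)$, let $\E_t$ denote expectation over the draws of step $t$ given the past, and set
\[
D=\frac{B_G^4L_F^2}{A}+\frac{B_F^2L_G^2}{B},\qquad
\sigma^2=\frac{L^2}{b_1}+D,\qquad
V_t=\frac1{n_1}\sum_{i=1}^{n_1}\|\nabla f_i(x_t)-\nabla f_i(x_0)\|^2 .
\]
The composition structure enters only through the next lemma, a version of the variance estimates in \cite{lian,huo}.

\begin{lemma}\label{lem:err}
Under Assumptions \ref{as:lip} and \ref{as:bd},
\[
\E_t\|e_t\|^2\le\frac{2V_t}{b_1}+2D\|x_t-x_0\|^2\le2\sigma^2\|x_t-x_0\|^2,
\qquad \|\E_te_t\|^2\le D\|x_t-x_0\|^2 .
\]
\end{lemma}

\subsection{Strongly Convex Problem}\label{sec:sc}
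After cancelling $2\eta$, the contraction factor of \cite[Theorem 1]{huo} reads
\begin{equation}\label{rho}
\rho=\frac{\frac1{\eta\mu}+\theta(m+1)}{(\frac78-\theta)\,m},\qquad\text{where}\quad
\theta=6\eta L+\frac{16\eta D}{\mu}+\frac{128D}{\mu^2}.
\end{equation}
Let $\chi=1$ if every $f_i$ is convex on $\R^N$, and let $\chi=L/\mu$ otherwise.

\begin{theorem}\label{thm:sc}
Let Assumptions \ref{as:sc}--\ref{as:bd} hold and let $0<\rho<1$. Run either
\begin{itemize}
\item[(a)] VRSC-PG with $b_1\ge 2\chi/(3\eta\mu)$, or
\item[(b)] the averaged variant with $b_1\ge\chi$, which is no restriction when the $f_i$ are convex.
\end{itemize}
Then
\[
\E H(\tilde x^S)-H(x^*)\le\rho^S\big(H(\tilde x^0)-H(x^*)\big).
\]
\end{theorem}

\begin{corollary}\label{cor:sc}
Under Assumptions \ref{as:sc}--\ref{as:bd}, take the parameters of \cite[Corollary 1]{huo}, rounding the sizes up to positive integers:
\[
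\eta=\frac1{96L},\quad m=16\Big(1+\frac{96L}\mu\Big),\quad
A=\frac{2048B_G^4L_F^2}{\mu^2},\quad B=\frac{2048B_F^2L_G^2}{\mu^2}.
\]
Then the conclusion of Theorem \ref{thm:sc} holds with factor $(2/3)^S$ for VRSC-PG if $b_1\ge64\chi L/\mu$, and for the averaged variant if $b_1\ge\chi$.
\end{corollary}

Let $\kappa=\max\{L,L_F,L_G\}/\mu$ and regard $B_F,B_G$ as constants, as in \cite{huo}. In every case $m=O(\kappa)$ and $A,B,b_1=O(\kappa^2)$ suffice. Accuracy $\varepsilon$ therefore costs $O((n_1+n_2+\kappa^3)\log(1/\varepsilon))$ queries. The count in \cite{huo} already permits $b_1$ of order $\kappa^2$.

\begin{remark}[Domain of strong convexity]
Assumption \ref{as:bd} gives $\|\nabla f\|\le B_FB_G$, so $f$ cannot be strongly convex on all of $\R^N$, as \cite{huo} requires. Restricting Assumption \ref{as:sc} to $\dom h$ admits problems with bounded domain. If the $G_j$ are affine, then $\widehat J_t$ is exact and our proofs never use $B_F$. That bound and its term in $D$ can then be dropped, and $\dom h$ may be unbounded.
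\end{remark}

\begin{remark}[Unstated hypotheses]
The proof of \cite[Lemma 1]{huo} applies (F3) to each $f_i$, up to an affine term, which presupposes that $f_i$ is convex. Lin, Fan and Wang \cite[Assumption 3.5]{lfw} make this hypothesis explicit in a related setting. The proof of \cite[Theorem 1]{huo} also uses $H(\tilde x^{s+1})\le\frac1m\sum_{t=1}^mH(x_t)$, which presupposes averaging. That argument thus concerns Theorem \ref{thm:sc}(b) with $\chi=1$.
\end{remark}

For nonconvex $f_i$, a condition on $b_1$ cannot be avoided. This agrees with the smaller step sizes that \cite{ay} uses for nonconvex components.

\begin{proposition}\label{prop}
There is an absolute constant $C$ with the following property. For all integers $b_1\ge1$ and $L\ge Cb_1$, there are a problem satisfying Assumptions \ref{as:sc}--\ref{as:bd} with $\mu=1$ and a starting point such that $\E H(\tilde x^1)>H(\tilde x^0)$ when $\eta,m,A,B$ are as in Corollary \ref{cor:sc}. This holds for both snapshot rules.
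\end{proposition}

\subsection{General Problem}
We now drop Assumption \ref{as:sc}. Let $T=mS$, and choose $x_a$ uniformly among the iterates $x_0,\dots,x_{m-1}$ of all $S$ epochs.

\begin{theorem}\label{thm:gen}
Let Assumptions \ref{as:lip} and \ref{as:bd} hold, and suppose that
\begin{equation}\label{cond}
\eta L+\eta^2\sigma^2m(m-1)\le1 .
\end{equation}
Then VRSC-PG satisfies
\[
\E\|\mathcal G_\eta(x_a)\|^2\le\frac2\eta\cdot\frac{H(\tilde x^0)-H(x^*)}{T}.
\]
\end{theorem}

Multiplied by $2\eta$, the hypothesis of \cite[Theorem 2]{huo} becomes $\eta L+8\eta^2m^2(L^2/b_1+2D)\le1$, which implies \eqref{cond}. The bound there is ours divided by $1-2\eta L$, a factor that must tacitly be positive. Hence Theorem \ref{thm:gen} contains that theorem.

\begin{corollary}\label{cor:gen}
Under Assumptions \ref{as:lip} and \ref{as:bd}, take $\eta=1/(4L)$, $m=\lfloor(n_1+n_2)^{1/3}\rfloor$, $b_1\ge m^2$, $A\ge m^2B_G^4L_F^2/L^2$ and $B\ge m^2B_F^2L_G^2/L^2$. Then\footnote{Corollary 2 of \cite{huo} has the constant $16L$. Its bounds on $A$ and $B$ are printed with denominator $L$, where its own condition calls for $L^2$.}
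\[
\E\|\mathcal G_\eta(x_a)\|^2\le8L\,\frac{H(\tilde x^0)-H(x^*)}{T}.
\]
\end{corollary}

With the smallest such batches, an epoch costs $O(n_1+n_2)$ queries. The right side is at most $\varepsilon$ after $O(1+1/(m\varepsilon))$ epochs, for a total of $O(n_1+n_2+(n_1+n_2)^{2/3}/\varepsilon)$ queries.

\section{Conclusion}
The convergence theory of VRSC-PG follows from Lemmas \ref{lem:step} and \ref{lem:err} by a choice of test point. The minimizer of the model gives the general rate, a point on the segment towards $x^*$ gives the linear rate for the last iterate, and $x^*$ itself gives the linear rate for the average. For nonconvex components, Proposition \ref{prop} shows that the batch condition in Theorem \ref{thm:sc}(b) is sharp up to a constant. We do not know how far the condition in part (a) can be lowered. In particular, neither our argument nor that of \cite{huo} establishes the factor \eqref{rho} for last-iterate snapshots with convex components and $b_1=1$.

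\appendix

\section{The Two Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:step}]
By smoothness, the left side of \eqref{step1} is at most $Q_x(x^+)$. The point $x^+$ minimizes the $\frac1\eta$-strongly convex function $Q_x+\langle e,\cdot\rangle$, so (F1) gives \eqref{step1}. Young's inequality gives \eqref{step2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:err}]
Put $d=\|x_t-x_0\|$ and $p=\nabla F_I(\widehat G_t)$. Then $e_t=e_I+e_A+e_B$, where
\begin{align*}
e_I&=\nabla f_I(x_t)-\nabla f_I(x_0)-\nabla f(x_t)+\nabla f(x_0),
&\E_t\|e_I\|^2&\le V_t/b_1,\\
e_A&=\nabla G(x_t)^\top\big(p-\nabla F_I(G(x_t))\big),
&\E_t\|e_A\|^2&\le B_G^4L_F^2d^2/A,\\
e_B&=\big(\widehat J_t-\nabla G(x_t)\big)^\top p,
&\E_t\|e_B\|^2&\le B_F^2L_G^2d^2/B.
\end{align*}
Each bound comes from (F2), the first one directly. For the second, use $\|e_A\|\le B_GL_F\|\widehat G_t-G(x_t)\|$ and $\|G_j(x_t)-G_j(x_0)\|\le B_Gd$. For the third, condition on $A_t$ and $I_t$. This fixes $p$, and makes $e_B$ a centered mean of the vectors $(\nabla G_j(x_t)-\nabla G_j(x_0))^\top p$, whose norms are at most $L_GB_Fd$.

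The same conditioning fixes $e_I+e_A$, so the cross term with $e_B$ vanishes:
\[
\E_t\|e_t\|^2=\E_t\|e_I+e_A\|^2+\E_t\|e_B\|^2\le2V_t/b_1+2Dd^2 .
\]
The remaining claims follow from $V_t\le L^2d^2$ and $\|\E_te_t\|^2=\|\E_te_A\|^2\le\E_t\|e_A\|^2$.
\end{proof}

\section{Strongly Convex Problem}
If $\dom h$ is a single point there is nothing to prove. Otherwise $\mu\le L$, which we use below.

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Since $\rho>0$, we have $\theta<7/8$, and so $\eta\mu\le\eta L<1/6$. Fix an epoch and put $\delta_t=\E H(x_t)-H(x^*)$. It suffices to show that the next snapshot has expected gap at most $\rho\delta_0$.

By (F1), $\|x-x^*\|^2\le\frac2\mu(H(x)-H(x^*))$. Moreover,
\[
\frac1{n_1}\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2\chi L\,\big(H(x)-H(x^*)\big).
\]
For $\chi=L/\mu$ this follows from the Lipschitz bound. For convex $f_i$ it follows from (F3) and $-\nabla f(x^*)\in\partial h(x^*)$. Using both bounds at $x_t$ and $x_0$ gives $\E\|x_t-x_0\|^2\le\frac4\mu(\delta_t+\delta_0)$ and $\E V_t\le4\chi L(\delta_t+\delta_0)$. Thus Lemma \ref{lem:err} yields
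\begin{equation}\label{errgap}
\E\|e_t\|^2\le8\Big(\frac{\chi L}{b_1}+\frac D\mu\Big)(\delta_t+\delta_0),\qquad
\E\|\E_te_t\|^2\le\frac{4D}\mu(\delta_t+\delta_0).
\end{equation}
We also have, by Assumption \ref{as:sc},
\begin{equation}\label{lower}
\ell_{x_t}(x^*)+\frac\mu2\|x_t-x^*\|^2\le H(x^*).
\end{equation}

\emph{(a)} Put $\tau=\eta\mu$ and test at $z=(1-\tau)x_t+\tau x^*$.\footnote{Testing along this segment is Nesterov's device for the exact proximal gradient method \cite{nes13}. The resulting bound on $\min Q_x$ is the proximal Polyak--{\L}ojasiewicz inequality of \cite{kns}. Tan et al.\ \cite{tan} unroll a similar recursion, for squared distances, in smooth SVRG.} Convexity of $\ell_{x_t}$ and \eqref{lower} give
\[
Q_{x_t}(z)\le(1-\tau)H(x_t)+\tau\ell_{x_t}(x^*)+\frac{\tau\mu}2\|x_t-x^*\|^2\le(1-\tau)H(x_t)+\tau H(x^*).
\]
The condition on $b_1$ says that $4\chi L/(b_1\mu)\le6\eta L$. Hence \eqref{step2} and \eqref{errgap} give
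\[
\delta_{t+1}\le(1-\tau)\delta_t+\tau\theta(\delta_t+\delta_0)=\lambda\delta_t+\tau\theta\delta_0,
\qquad\lambda=1-\tau(1-\theta)\in(0,1).
\]
Unrolling, and using $m\lambda^m\le\sum_{k\ge0}\lambda^k=1/(\tau(1-\theta))$, we obtain
\[
\delta_m\le\Big(\lambda^m+\frac\theta{1-\theta}\Big)\delta_0\le\frac{\frac1{\eta\mu}+\theta m}{(1-\theta)m}\,\delta_0\le\rho\delta_0 .
\]

\emph{(b)} Test \eqref{step1} at $z=x^*$ and split the inner product at $x_t$, as is done in the unbiased case \cite{ay,fl}. Young's inequality bounds the two pieces:
\begin{align*}
\E_t\langle e_t,x^*-x_t\rangle&\le\frac\mu2\|x_t-x^*\|^2+\frac1{2\mu}\|\E_te_t\|^2,\\
\langle e_t,x_t-x_{t+1}\rangle&\le\frac1{3\eta}\|x_{t+1}-x_t\|^2+\frac{3\eta}4\|e_t\|^2 .
\end{align*}
The first squared distance is absorbed by \eqref{lower}. The second is absorbed by the left side of \eqref{step1}, because $\eta L\le1/3$. With $r_t=\E\|x_t-x^*\|^2$, the bounds \eqref{errgap} and $b_1\ge\chi$ leave
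\[
\delta_{t+1}-\frac{r_t-r_{t+1}}{2\eta}\le\Big(6\eta L+\frac{6\eta D}\mu+\frac{2D}{\mu^2}\Big)(\delta_t+\delta_0)\le\theta(\delta_t+\delta_0).
\]
Sum over $0\le t<m$ and use $r_0\le2\delta_0/\mu$ to get
\[
(1-\theta)\sum_{t=1}^m\delta_t\le\Big(\frac1{\eta\mu}+\theta(m+1)\Big)\delta_0 .
\]
By convexity of $H$, the averaged snapshot has expected gap at most $\frac1m\sum_{t=1}^m\delta_t\le\rho\delta_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sc}]
Here $D\le\mu^2/1024$, so $\theta\le\frac1{16}+\frac{\eta\mu}{64}+\frac18\le\frac15$. Also $\eta\mu m\ge16$ and $m\ge16$. Therefore
\[
0<\rho\le\frac{\frac1{16}+\frac15\cdot\frac{17}{16}}{\frac78-\frac15}=\frac{11}{27}<\frac23 .
\]
Finally, $2\chi/(3\eta\mu)=64\chi L/\mu$.
\end{proof}

\section{General Problem}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Test at $z=x_t-\eta\mathcal G_\eta(x_t)$, the minimizer of $Q_{x_t}$. By (F1),
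\[
Q_{x_t}(z)\le Q_{x_t}(x_t)-\frac1{2\eta}\|x_t-z\|^2=H(x_t)-\frac\eta2\|\mathcal G_\eta(x_t)\|^2 .
\]
Put $P=\sum_{t=0}^{m-1}\E\|x_{t+1}-x_t\|^2$. Cauchy--Schwarz gives $\E\|x_t-x_0\|^2\le tP$, so $\E\|e_t\|^2\le2\sigma^2tP$ by Lemma \ref{lem:err}. Summing \eqref{step2} over the epoch yields
\[
\frac\eta2\sum_{t=0}^{m-1}\E\|\mathcal G_\eta(x_t)\|^2
\le\E H(\tilde x^s)-\E H(\tilde x^{s+1})-\frac{1-\eta L-\eta^2\sigma^2m(m-1)}{2\eta}\,P .
\]
By \eqref{cond}, the last term may be dropped. Now sum over $s$, use $H(\tilde x^S)\ge H(x^*)$, and divide by $\eta T/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gen}]
The batch sizes give $m^2\sigma^2\le3L^2$, so the left side of \eqref{cond} is at most $\frac14+\frac3{16}<1$.
\end{proof}

\section{A Counterexample}
This appendix is not used in the convergence proofs.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $L\ge2$, $N=M=n_2=1$, $n_1=2$ and $G(x)=x$, and let $h$ be the indicator function of $[-1,1]$. Put $\phi(y)=y^2/2$ for $|y|\le1$ and $\phi(y)=|y|-1/2$ otherwise, and set
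\[
F_1=L\phi,\qquad F_2=(2-L)\phi .
\]
Then $f=\phi$, and the assumptions hold with $\mu=B_G=L_G=1$ and $L_F=B_F=L$. With $K=96L$, the parameters are $\eta=1/K$ and $m=16(K+1)\le17K$.

As long as the constraint is inactive, the method reads
\[
x_{t+1}=(1-\eta)x_t+w_t,\qquad w_t=-\eta\,\xi_t(x_t-x_0),
\]
where $\xi_t$ is the mean of $b_1$ fresh independent variables uniform on $\{\pm(L-1)\}$. Over one epoch this recursion has finitely many sample paths, each linear in $x_0$. So we can choose $x_0>0$ small enough that all of them stay in $(-1,1)$.

The $w_t$ are martingale differences, hence centered and orthogonal, and
\[
x_k=(1-\eta)^kx_0+\sum_{t<k}(1-\eta)^{k-1-t}w_t .
\]
Let $K\le t<2K$. Then $\E x_t=(1-\eta)^tx_0\le x_0/2$, and therefore
\[
\E w_t^2\ge\frac{\eta^2(L-1)^2}{b_1}\cdot\frac{x_0^2}4\ge\frac{x_0^2}{384^2\,b_1}.
\]
The coefficient of $w_t$ in $x_k$ is always nonnegative, and it is at least $(1-\eta)^{17K}\ge4^{-17}$ for $2K\le k\le m$. These $k$ make up more than half of $\{1,\dots,m\}$. Under either snapshot rule, the coefficient of $w_t$ in $\tilde x^1$ is thus at least $c=4^{-17}/2$. By orthogonality,
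\[
\frac{\E H(\tilde x^1)}{H(\tilde x^0)}=\frac{\E(\tilde x^1)^2}{x_0^2}\ge\frac{Kc^2}{384^2\,b_1}=\frac{c^2}{1536}\cdot\frac L{b_1}.
\]
Any $C>1536/c^2$ has the required property.
\end{proof}

\end{document}
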